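# The Price of Explanation: Optimal Certified Robustness of Faithful Explainable Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified defenses for explainable graph neural networks (XGNNs) prove that an explanation survives a bounded number of edge perturbations. They do not prove that it is correct, and the certified number can be zero even when the prediction is very robust. This leaves a basic question open: how much of the robustness of a prediction can a correct explanation inherit?

We answer it up to constant factors. Suppose that fewer than $R$ perturbations can neither change the prediction nor remove all of its faithful explanations with at most $k$ edges. We construct an explainer that is always faithful and, with probability $0.99$ over a shared seed, returns the identical subgraph after $\Omega(R/(k\log(2R/k)))$ perturbations. This holds for every classifier, independently of the graph size. A voting version has a deterministic certificate. We then prove that this order is optimal for all $R\ge k\ge3$. The logarithmic loss occurs even when the classifier only detects a triangle, a house, a diamond or a four-spoke wheel. For fixed $k$, the optimal order is attained in polynomial time.

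## 1 Introduction

An XGNN accompanies a prediction with a small subgraph that accounts for it. Li et al. (2024) showed that a few edge perturbations can replace this subgraph while leaving the prediction intact. Li et al. (2025) responded with XGNNCert, the first certified defense for XGNNs. It hashes edges into subgraphs, lets the subgraphs vote, and converts vote gaps into a certified perturbation size.

Such a certificate describes one explainer on one input. It does not say whether the vote gaps will be large, whether the winning edges explain the prediction, or whether another design could do better. Li et al. stress that a robust classifier does not make its explainer robust, and they ask for stronger certificates and for defenses that respect node permutations. We study the question behind these requests: *does every robust prediction admit a robust faithful explanation, and at what price?*

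There are two challenges. First, a robust prediction has many explanations, and the explainer must choose consistently among them without knowing which graph is the clean one. Uniform sampling fails because a few inserted edges can create almost all the explanations. Choosing the first explanation in a fixed order fails because one insertion can create an earlier one. Second, a matching impossibility result must defeat every explainer, although any two nearby robust graphs have explanations in common.

Let $R$ be the number of perturbations needed to change the prediction or leave it unexplained. We show that the best perturbation size that can always be certified for $k$-edge explanations has order
$$\frac{R}{k\log(2R/k)}.$$
Our contributions are the following.

- We construct **FaithCert**, which attains this size for every classifier and always outputs a faithful explanation. Its output distribution is permutation equivariant (Theorem 3), and its voting version withstands attackers who know the seeds (Theorem 4).
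- We prove that no explainer improves on this order (Theorem 5). The attack only inserts edges and preserves the prediction. The logarithmic loss holds for all three synthetic motifs used by Li et al. (2025).
- We attain the optimal order in polynomial time for every fixed $k$ (Theorem 7).

## 2 Background and Problem Formulation

**GNN and XGNN:** Fix $n$ nodes and their features. We identify a graph with its edge set and write $d(G,\hat G)=|G\triangle\hat G|$. A classifier $f$ is any map from graphs to labels.

For each label $y$ we are given a family $\mathcal F_y$ of nonempty edge sets of size at most $k$. A *faithful explanation* of $G$ is a set $A\in\mathcal F_{f(G)}$ with $A\subseteq G$. We call $G$ *explainable* if it has one. This covers two standard criteria:

1. *Ground truth:* $\mathcal F_y$ consists of the copies of the motifs responsible for $y$.
2. *Sufficiency:* $\mathcal F_y=\{A:1\le|A|\le k,\ f(A)=y\}$.

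An explainer $g(G,\xi)$ may use a random seed $\xi$. It is *faithful* if it returns a faithful explanation for every explainable graph and every seed.

**Adversarial Attack on XGNN:** The attacker may insert or delete any $M$ edges. The *margin* of $G$ is
$$R(G)=\min\{d(G,\hat G): f(\hat G)\ne f(G)\text{ or }\hat G\text{ is not explainable}\}.$$
No faithful XGNN can withstand $R(G)$ perturbations. If all graphs with label $f(G)$ are explainable, then $R(G)$ is exactly the cost of changing the prediction. This holds for positive predictions of the *$\mathcal F$-detector*, which outputs $1$ exactly when the graph contains a member of $\mathcal F_1=\mathcal F$.

**Problem Formulation:** We add faithfulness and a failure probability to Definition 1 of Li et al. (2025).

**Definition 1.** A faithful explainer is *$(M,\lambda,\varepsilon)$-certifiably robust at $G$* if $M<R(G)$ and, whenever $d(G,\hat G)\le M$,
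$$\Pr_\xi\big[g(G,\xi)\text{ and }g(\hat G,\xi)\text{ are equal or share at least }\lambda\text{ edges}\big]\ge1-\varepsilon.$$
Let $M^*(k,\lambda,R,\varepsilon)$ be the largest $M$ such that, for every $n$, $f$ and $(\mathcal F_y)$, some faithful explainer has this property at all graphs of margin at least $R$.

*Remark:* The case $\lambda=k$ demands identical explanations. A single faithful output requires $\varepsilon>0$, even for $M=\lambda=1$. To see this, let $G_1,G_2$ lie on disjoint node sets, each consisting of $R$ node-disjoint triangles. Pass from $G_1$ through $G_1\cup G_2$ to $G_2$, one edge at a time. The triangle detector has margin at least $R$ throughout. Yet for each seed, some step replaces the output by a disjoint triangle. Our deterministic certificates therefore concern weighted explanations or lists of explanations.

## 3 FaithCert: Our Certifiably Robust Faithful XGNN

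FaithCert has three steps. *1) Candidate generation* keeps a number of explanations that is independent of $n$. *2) Stable weighting* places a slowly varying distribution on them. *3) Certification* samples from this distribution with a shared seed.

Fix a family $\mathcal F=\mathcal F_y$. Let $\mathcal F[G]$ be the set of its members contained in $G$. Let $\tau(G)$ be the least number of edges meeting every member of $\mathcal F[G]$. One perturbation changes $\tau$ by at most one, and $R(G)\le\tau(G)$ when $f(G)=y$. We write TV for total variation distance.

### 3.1 Candidate Explanation Generation

Order $\mathcal F$ arbitrarily, and let $\mathrm{first}(G)$ be the first member of $\mathcal F[G]$. For an integer $1\le R\le\tau(G)$, define
$$\mathcal K_R(G)=\{\mathrm{first}(G\setminus F):F\subseteq G,\ |F|<R\}.$$

**Theorem 1 (Few candidates, shared along paths).** *We have $|\mathcal K_R(G)|\le\binom{R-1+k}{k}$. If $G_0,\dots,G_m$ all have $\tau\ge R$ and $\sum_i d(G_{i-1},G_i)<R$, then the sets $\mathcal K_R(G_i)$ have a common member.*

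*Proof.* See Appendix A.1.

### 3.2 Stable Weighting of Candidates

Theorem 1 gives a consistent choice along each short path separately. The next theorem turns this into one rule for all inputs.

**Theorem 2 (From paths to stable weights).** *Let $(X,d)$ be a finite metric space, and give each $x\in X$ a set $\mathcal K(x)$ of at most $N$ candidates. Suppose that the points of every finite sequence of total length less than $R$ have a common candidate. Then there are distributions $\mu_x$ on $\mathcal K(x)$ such that*
$$\mathrm{TV}(\mu_x,\mu_{x'})\le2\sqrt{d(x,x')\ln(2N)/R}\qquad\text{for all }x,x'.$$

*Proof.* See Appendix A.2.

The idea is that an obstruction to stable weights is dual to a reversible random walk that quickly loses every candidate. The path condition forces such a walk to travel far. The weights themselves can be found by a finite linear program.

### 3.3 Certified Robustness Guarantee

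FaithCert combines these weights over dyadic values of $R$ into one distribution $\mu_G$. Its seed consists of independent rate-one exponential variables $\xi_A$, and it returns
$$g(G,\xi)=\arg\min_{A:\,\mu_G(A)>0}\ \xi_A/\mu_G(A).\tag{1}$$
Put $\Lambda(R)=k\ln(6+6R/k)$.

**Theorem 3 (Certified perturbation size).** *For every $f$ and $(\mathcal F_y)$ there are distributions $\mu_G$ on the faithful explanations of each explainable $G$ such that*
$$\mathrm{TV}(\mu_G,\mu_{\hat G})\le5\sqrt{\frac{d(G,\hat G)\,\Lambda(R(G))}{R(G)}}\qquad\text{whenever }d(G,\hat G)<R(G).\tag{2}$$
*For every $\varepsilon\in(0,1)$, the explainer (1) is $(M_\varepsilon(G),k,\varepsilon)$-certifiably robust at every explainable $G$, where*
$$M_\varepsilon(G)=\left\lfloor\frac{\varepsilon^2R(G)}{100\,\Lambda(R(G))}\right\rfloor.$$
*The map $G\mapsto\mu_G$ can be chosen equivariant under all node permutations that preserve $f$ and the families.*

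*Proof.* See Appendix A.3.

Inequality (2) is already a deterministic certificate for the weighted explanation $\mu_G$. It also yields one for a list of voters.

**Theorem 4 (Deterministic certificate).** *Draw $T\ge n^2/\varepsilon^2$ independent seeds once and publish them. With probability at least $1-e^{-n^2}$, the following holds simultaneously for all explainable $G$ and all $\hat G$ with $d(G,\hat G)\le M_\varepsilon(G)$: at least $(1-2\varepsilon)T$ seeds give the same faithful explanation on both graphs.*

*For one fixed $G$, taking $T\ge(M_\varepsilon(G)\ln n+\ln(1/\delta))/\varepsilon^2$ gives this conclusion for all such $\hat G$ with probability at least $1-\delta$.*

*Proof.* See Appendix A.3.

## 4 Evaluation

Our evaluation is analytical. We compare FaithCert with all faithful explainers, including randomized and computationally unbounded ones.

### 4.1 Worst-Case Optimality

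**Theorem 5 (The logarithmic price is unavoidable).** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following properties.*

*(a) Let $H$ be a 3-colorable graph with $v$ nodes, none isolated, that contains a triangle. For every integer $R\ge1$ there is an $n$ such that every faithful explainer of the $H$-detector on $n$ featureless nodes admits graphs $G\subseteq\hat G$ with*
$$R(G)\ge R,\qquad d(G,\hat G)\le\frac{C_\delta v^2R}{\ln(2R)},\qquad\Pr[g(G,\xi)=g(\hat G,\xi)]\le\delta.$$

*(b) For all integers $3\le\lambda\le k\le R$, there is a family of $k$-edge sets such that every faithful explainer of its detector admits graphs $G\subseteq\hat G$ with*
$$R(G)\ge R,\qquad d(G,\hat G)\le\frac{C_\delta R}{\lambda\ln(6+6R/\lambda)},\qquad\Pr\big[|g(G,\xi)\cap g(\hat G,\xi)|\ge\lambda\big]\le\delta.$$

*Proof.* See Appendices A.4 and A.5.

The proof hides a string of order $\log R$ bits in a graph of margin $R$. Changing one bit affects only $O(R/\log R)$ edges, yet every triangle reveals almost the whole string. An attacker can thus erase a few bits cheaply, while an explainer that repeats its answer would have to recover them.

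Theorems 3 and 5(b), with $\delta=(1-\varepsilon)/2$, give our main result.

**Corollary 6 (The price of explanation).** *Fix $\varepsilon\in(0,1)$ and $\alpha\in(0,1]$. Uniformly over $\max(3,\alpha k)\le\lambda\le k\le R$,*
$$1+M^*(k,\lambda,R,\varepsilon)=\Theta_{\varepsilon,\alpha}\!\left(\frac{R}{k\log(2R/k)}\right).$$

*Remark:*

- Preserving a constant fraction of the explanation costs as much, in order, as preserving all of it.
- The house, the diamond and the eight-edge wheel satisfy the hypothesis of Theorem 5(a). For each of them, the optimal size for preserving the explanation is $\Theta(R/\log R)$.
- No improvement in subgraph generation or vote aggregation can beat these worst-case bounds while remaining faithful.

### 4.2 Complexity Analysis

The linear program behind Theorem 2 ranges over all graphs. A variant uses only the input graph.

**Theorem 7 (Polynomial-time variant).** *For each integer $R\ge1$ there are distributions $\nu_G$ on the faithful explanations of each explainable $G$ such that*
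$$\mathrm{TV}(\nu_G,\nu_{\hat G})\le5k\sqrt{d(G,\hat G)\ln(17R)/R}$$
*whenever $R(G)\ge2R$ and $d(G,\hat G)<R(G)$. Given $f(G)$ and a membership test for $\mathcal F_{f(G)}$, one can compute $\nu_G$ to TV error $\zeta$ in time polynomial in $(|G|+1)^k$, $R$ and $1/\zeta$.*

*Proof.* See Appendix A.6.

With (1), this certifies $\Omega(\varepsilon^2R/(k^2\log(2R)))$ perturbations, which is the optimal order for fixed $k\ge3$ and $\varepsilon$. Under the sufficiency criterion, a membership test is one call to the GNN.

## 5 Related Work

**Certified defenses for GNNs:** Randomized smoothing (Bojchevski et al., 2020) and hash-based voting (Xia et al., 2024) certify labels. The closest work is XGNNCert (Li et al., 2025), from which we take the problem and the overlap criterion. Its certificate depends on observed vote gaps. Ours is guaranteed by the margin, includes faithfulness, and is matched by a bound on all explainers.

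**Certified explanations of other models:** Levine et al. (2019) certify saliency maps, and Anani et al. (2026) certify individual components of mechanistic circuits. These certificates concern stability and do not establish that the selected parts jointly suffice. Tan and Tian (2023) and Fokkema et al. (2023) prove conflicts between robustness and explanation quality for continuous attributions.

**Stable graph algorithms:** Yoshida and Zhou (2021) and Fleming and Yoshida (2024) study the sensitivity of approximation algorithms. Kumabe and Yoshida (2023) and Liu et al. (2024) stabilize matching and packing programs by regularization, with pointwise Lipschitz bounds that grow with the instance size. Theorem 7 borrows the regularization idea, and its deletion argument resembles that of Chen et al. (2025). The depth penalty we add removes the dependence on $n$.

**Mathematical tools:** Our candidates are representative families (Monien, 1985), counted by the inequality of Frankl (1982) and Kalai (1984). Rule (1) is a standard form of correlated sampling (Kleinberg and Tardos, 2002). Theorem 2 is inspired by results that derive property A from subexponential covers (Ozawa, 2012) and from operator norm localization (Sako, 2014).

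The lower bound adapts the doubling phenomenon that lets three heavy-tailed variables have an unexpected constant sum (Simons, 1977; Puccetti et al., 2019). It also uses the encoding of equations by triangles (Ruzsa and Szemerédi, 1978; Král' et al., 2009). Its use of high-dimensional cubes is in the spirit of Fischer et al. (2002) and Nowak (2007).

## 6 Conclusion

A robust prediction with short faithful explanations always admits a robust faithful explainer. In the worst case, the certified size shrinks by a factor of order $k\log(2R/k)$, and this loss is necessary for $k\ge3$.

Our results are asymptotic, and their constants are not intended for small benchmark graphs. They concern explanations made of present edges. It remains open to determine the order for $k=2$, and to attain the optimal dependence on $k$ within the running time of Theorem 7.

## A Proofs

### A.1 Proof of Theorem 1

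We use the skew Bollobás inequality (Frankl, 1982; Kalai, 1984). Suppose that sets $A_i,F_i$, for $1\le i\le m$, satisfy $|A_i|\le a$, $|F_i|\le b$, $A_i\cap F_i=\emptyset$, and $A_i\cap F_j\ne\emptyset$ for $i<j$. Then $m\le\binom{a+b}{a}$.

For any $G$ and integer $b\ge0$, list in order the distinct sets $A_i=\mathrm{first}(G\setminus F_i)$ obtainable with $|F_i|\le b$. Clearly $A_i\cap F_i=\emptyset$. If $i<j$, then $A_i$ meets $F_j$, since otherwise $A_j$ would not be first in $G\setminus F_j$. Hence
$$\big|\{\mathrm{first}(G\setminus F):|F|\le b,\ \mathcal F[G\setminus F]\ne\emptyset\}\big|\le\binom{b+k}{k}.\tag{3}$$
Taking $b=R-1$ proves the first assertion.

For the second, let $G_*=\bigcap_iG_i$. Every edge of $G_i\setminus G_*$ is flipped somewhere along the sequence, so $|G_i\setminus G_*|<R$. Thus $\mathrm{first}(G_*)$ exists and belongs to every $\mathcal K_R(G_i)$. ∎

### A.2 Proof of Theorem 2

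Put $\Omega_A=\{x:A\in\mathcal K(x)\}$. If some $\Omega_A=X$, always choose $A$. Assume otherwise, and set $t=\ln(2N)$ and $\beta_0=4t/R$. Call $h:X\to\mathbb R$ *local* if it vanishes outside some $\Omega_A$. Sums over $xx'$ range over unordered pairs of distinct points.

**Claim.** *Suppose that $\kappa_x,c_{xx'}\ge0$ satisfy*
$$\sum_x\kappa_xh(x)^2\le\sum_{xx'}c_{xx'}(h(x)-h(x'))^2\quad\text{for all local }h.\tag{4}$$
*Then $\sum_x\kappa_x\le\beta_0\sum_{xx'}c_{xx'}d(x,x')$.*

Every local function has a zero. Therefore adding the same positive number to all $\kappa_x$ and all $c_{xx'}$ preserves (4). By taking limits and rescaling, we may assume that $\kappa$ is a strictly positive probability vector.

Run the continuous-time Markov chain with jump rates $c_{xx'}/\kappa_x$, starting from its reversible distribution $\kappa$. Let $\mathcal L_A$ be the generator of this chain killed on leaving $\Omega_A$. It is self-adjoint on $\ell^2(\Omega_A,\kappa)$. The quadratic form of $-\mathcal L_A$ is the right side of (4), so all eigenvalues of $\mathcal L_A$ are at most $-1$. Hence
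$$\Pr[\text{the chain stays in }\Omega_A\text{ during }[0,t]]=\langle\mathbf 1,e^{t\mathcal L_A}\mathbf 1\rangle_\kappa\le e^{-t}\kappa(\Omega_A).$$
Since $\sum_A\kappa(\Omega_A)\le N$, the visited points have a common candidate with probability at most $1/2$. By hypothesis, the trajectory then has length at least $R$ with probability at least $1/2$. By stationarity, its expected length is $2t\sum_{xx'}c_{xx'}d(x,x')$. This is therefore at least $R/2$, which proves the claim.

**Separation.** Fix $\beta>\beta_0$. Finite lists $(h_i)$ of local functions define a convex cone of vectors $(a,b)$, where
$$a_x=\sum_ih_i(x)^2,\qquad b_{xx'}=\sum_i(h_i(x)-h_i(x'))^2.$$
Suppose that the cone misses the open convex set
$$O=\{(a,b):a_x>1\text{ and }b_{xx'}<\beta d(x,x')\text{ for all indices}\}.$$
Then some nonzero functional $\sum\kappa_xa_x-\sum c_{xx'}b_{xx'}$ is nonpositive on the cone and nonnegative on $O$. The first property is (4). The second forces $\kappa,c\ge0$ and $\sum\kappa_x\ge\beta\sum c_{xx'}d(x,x')$. The claim now gives $c=0$ and $\kappa=0$, a contradiction.

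So there is a list for which the vectors $v_x=(h_i(x))_i$ satisfy $\|v_x\|>1$ and $\|v_x-v_{x'}\|^2\le\beta d(x,x')$. Normalize these vectors. This is projection onto the unit ball, so it does not increase distances.

Choose $A_i$ with $h_i$ supported in $\Omega_{A_i}$. Let $\mu_x$ be the law of $A_i$ when the index $i$ has probability $v_x(i)^2$. Then $\mu_x$ is supported on $\mathcal K(x)$, and
$$\mathrm{TV}(\mu_x,\mu_{x'})\le\tfrac12\|v_x-v_{x'}\|\,\|v_x+v_{x'}\|\le\sqrt{\beta d(x,x')}.$$
Let $\beta\downarrow\beta_0$ and use compactness of the probability simplices. ∎

### A.3 Proofs of Theorems 3 and 4

Fix a label and its family. For each integer $\rho\ge1$, apply Theorems 1 and 2 to the graphs with $\tau\ge\rho$. Since
$$2\binom{\rho-1+k}{k}\le\big(2e(1+\rho/k)\big)^k\le e^{\Lambda(\rho)},$$
we obtain distributions $\mu^\rho_G$ with $\mathrm{TV}(\mu^\rho_G,\mu^\rho_{\hat G})\le2\sqrt{d(G,\hat G)\Lambda(\rho)/\rho}$.

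**Combining scales.** For explainable $G$, use the family of $f(G)$. Draw $U$ uniformly from $[0,1)$ and put
$$\rho(G)=\big\lceil2^{\lfloor\log_2\tau(G)-U\rfloor}\big\rceil\in(\tau(G)/4,\tau(G)],\qquad\mu_G=\mathbb E_U\,\mu_G^{\rho(G)}.$$
Write $d=d(G,\hat G)$ and $\tau=\tau(G)$. We may assume $d<R(G)/25$, since otherwise (2) is trivial. The two graphs have the same label. With a common $U$, their scales differ with probability at most $|\log_2(\tau(\hat G)/\tau)|\le2d/\tau$. Thus
$$\mathrm{TV}(\mu_G,\mu_{\hat G})\le\frac{2d}{\tau}+4\sqrt{\frac{d\Lambda(\tau)}{\tau}}\le5\sqrt{\frac{d\Lambda(\tau)}{\tau}}.$$
Since $\Lambda(x)/x$ decreases and $\tau\ge R(G)$, this proves (2).

**Equivariance.** Replace $\mu_G(A)$ by the average of $\mu_{\pi G}(\pi A)$ over the permutations $\pi$ that preserve $f$ and the families. These permutations preserve margins and faithfulness. Convexity of TV preserves (2).

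**Sampling.** Apply (1) with one seed to distributions $\mu,\mu'$ at TV distance $s$. Both outputs equal a given $A$ in their common support with probability
$$\left(\sum_{A'}\max\left\{\frac{\mu(A')}{\mu(A)},\frac{\mu'(A')}{\mu'(A)}\right\}\right)^{-1}\ge\frac{\min\{\mu(A),\mu'(A)\}}{1+s}.$$
So the outputs agree with probability at least $(1-s)/(1+s)\ge1-2s$. If $d\le M_\varepsilon(G)$, then (2) gives $s\le\varepsilon/2$. This proves Theorem 3.

**Voting.** For each such pair of graphs, Hoeffding's inequality shows that more than $2\varepsilon T$ seeds disagree with probability at most $e^{-2\varepsilon^2T}$. There are at most $2^{n^2}$ pairs of graphs, and at most $n^{2M}$ graphs within distance $M$ of a fixed one. Union bounds prove Theorem 4. ∎

### A.4 Graphs Whose Triangles Reveal a Hidden String

**Lemma 8.** *For every $\eta\in(0,1)$ there is a constant $C'_\eta$ with the following property. For every integer $R\ge1$ there are an integer $D\ge100/\eta^2$, a host graph, subgraphs $G_\theta$ indexed by $\theta\in\{\pm1\}^D$, and a map $\psi$ from host triangles to $\{\pm1\}^D$ such that:*

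1. *Making $G_\theta$ triangle-free requires at least $R$ deletions.*
2. *If $\theta,\theta'$ differ in one coordinate, then $|G_\theta\setminus G_{\theta'}|\le C'_\eta R/\ln(2R)$.*
3. *For every triangle $A\subseteq G_\theta$, the vectors $\psi(A)$ and $\theta$ differ in at most $4\eta D$ coordinates.*

*Proof.* For an integer $L\ge2$, to be chosen last, put
$$B=\lceil100/\eta^2\rceil,\qquad D=3B(2^L-1),\qquad Z=1-2^{-L}.$$

**Step 1: Letters.** A *letter* is a pair $(i,c)$, where either $i=0$ and $c\in\mathbb Z_3$, or $1\le i\le L$ and $c\in\{\pm1\}\subset\mathbb Z_3$. Its *level* is $i$ and its *value* is $((-2)^i,c)\in\mathbb Z\times\mathbb Z_3$. For $i\ge1$, its *sign* is $(-1)^ic\in\{\pm1\}$.

An ordered triple of letters is *balanced* if its values sum to zero. By parity, its lowest level must occur exactly twice. So, up to order, the balanced triples are
$$(i,c),(i-1,c),(i-1,c)\quad(i\ge2),\qquad\text{and}\qquad(1,c),(0,a),(0,-c-a).$$
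The level and sign of a balanced triple are those of its highest letter. When $i\ge2$, both lower letters have the opposite sign.

For $\sigma\in\{\pm1\}$, define a distribution $P_\sigma$ on balanced triples of sign $\sigma$. Choose the level $i\in\{1,\dots,L\}$ with probability $2^{-i}/Z$, and place the highest letter in a uniform position. If $i=1$, choose $a\in\mathbb Z_3$ uniformly. Also define the weights
$$w(0,c)=\frac1{9Z},\qquad w(i,c)=\frac{2^{-i}}{3Z}\quad(i\ge1).$$

Every position of $P_\sigma$ has the same marginal $p_\sigma$. It equals $w$, except that the level-$L$ letter of sign $-\sigma$ has probability zero. Indeed, for $1\le i<L$, the letter of sign $\sigma$ occurs as a highest letter with probability $\frac13\,2^{-i}/Z$. The letter of sign $-\sigma$ occurs as a lower letter with the equal probability $\frac23\,2^{-i-1}/Z$. Levels $0$ and $L$ follow directly from the definition.

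Thus a whole triple determines $\sigma$, but a single letter reveals it only at the rare top level.

**Step 2: Words.** A *word* $u$ consists of $D$ letters and has weight $w(u)=\prod_jw(u_j)$. Call it *typical* if its levels sum to at most $20D$ and at least $(1-\eta)B$ of its letters have level $L$. For $1\le i<L$, put
$$S_i(u,\theta)=\sum_{j:\,\mathrm{level}(u_j)=i}\mathrm{sign}(u_j)\,\theta_j,\qquad t_i=\eta B(7/4)^{L-i}.$$
Let $X_\theta$ consist of the typical words such that:

- every level-$L$ letter $u_j$ has sign $\theta_j$;
- $S_i(u,\theta)\ge-t_i$ for all $1\le i<L$.

The product distribution $p_\theta=\bigotimes_jp_{\theta_j}$ equals $w$ on $X_\theta$. We claim that, when $\theta,\theta'$ differ in one coordinate,
$$p_\theta(X_\theta)\ge5/6,\qquad w(X_\theta\setminus X_{\theta'})\le2^{-L}.\tag{5}$$

Draw $u\sim p_\theta$. Each letter has level $i\ge1$ with probability at most $2^{-i}$. The expected sum of levels is at most $2D$, so the sum exceeds $20D$ with probability at most $0.1$. The number of level-$L$ letters is binomial with mean $B$. By Chebyshev's inequality, it is below $(1-\eta)B$ with probability at most $0.01$. The top-level sign condition always holds.

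Fix $1\le i<L$ and put $h=L-i$. Let $S$ be $S_i(u,\theta)$, possibly with one coordinate omitted. It is a sum of independent symmetric $\{0,\pm1\}$ variables, with variance at most $V=3B2^h$. Hence $\mathbb ES^4\le V+3V^2\le4V^2$, and
$$\Pr[|S|>t_i/2]\le\frac{576}{\eta^4B^2}\left(\frac{1024}{2401}\right)^h\le0.06\,(4/9)^h.\tag{6}$$
These bounds sum to at most $0.048$. Since $0.1+0.01+0.048<1/6$, the first part of (5) follows.

Now let $\theta,\theta'$ differ at $j$, and let $u\in X_\theta\setminus X_{\theta'}$. Either $u_j$ has level $L$, or it has a level $1\le i<L$ with $S_i(u,\theta')<-t_i$. In the second case, the sum without coordinate $j$ is less than $1-t_i\le-t_i/2$. That sum is independent of $u_j$, so (6) gives
$$w(X_\theta\setminus X_{\theta'})\le\frac{2^{-L}}{3Z}+0.06\sum_{h\ge1}2^{h-L}(4/9)^h\le\left(\tfrac49+0.48\right)2^{-L}\le2^{-L}.$$

**Step 3: Decoding.** Call words $u^0,u^1,u^2$ *balanced* if every column $(u^0_j,u^1_j,u^2_j)$ is balanced. Let $\psi_j$ be the sign of column $j$. This definition does not involve $\theta$.

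Suppose that all three words lie in $X_\theta$. Let $Y_i$ be the sum of $\psi_j\theta_j$ over the columns of level $i$. Typicality and the top-level sign condition give $Y_L\ge3(1-\eta)B$. For $1\le i<L$,
$$Y_i-2Y_{i+1}=\sum_{z=0}^2S_i(u^z,\theta)\ge-3t_i.$$
Using $2^i-1\le(2^L-1)2^{i-L}$, we obtain
$$\begin{aligned}\langle\psi,\theta\rangle=\sum_{i=1}^LY_i&=(2^L-1)Y_L+\sum_{i=1}^{L-1}(2^i-1)(Y_i-2Y_{i+1})\\&\ge(1-\eta)D-\eta D\sum_{h\ge1}(7/8)^h=(1-8\eta)D.\end{aligned}\tag{7}$$
So $\psi$ and $\theta$ differ in at most $4\eta D$ coordinates.

**Step 4: A small group.** Put $Q=2^{20D}(9Z)^D\le2^{24D}$ and $q=2^{22D}$. For typical $u$, the number
$$m(u)=Qw(u)=2^{20D}\prod_{j:\,\mathrm{level}(u_j)\ge1}3\cdot2^{-\mathrm{level}(u_j)}$$
is an integer in $[1,q]$. The letter weights sum to at most $2$, so there are at most $2^DQ\le2^{25D}$ typical words.

The value of a word lies in $\mathbb Z^D\times\mathbb Z_3^D$. Choose a prime $p\in(2^{76D},2^{77D})$. Consider the nonzero vectors in $\mathbb Z^D$ that are differences of two, or sums of three, integer parts of typical words. There are fewer than $p$ of them. Each is nonzero modulo $p$, because its entries have absolute value at most $3\cdot2^L$.

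A uniformly random linear form $\mathbb Z^D\to\mathbb Z_p$ vanishes on each such vector with probability $1/p$. Hence some form vanishes on none of them. Applying it to the integer part gives an injection $\gamma$ from typical words into $\Gamma=\mathbb Z_p\times\mathbb Z_3^D$ such that
$$\gamma(u^0)+\gamma(u^1)+\gamma(u^2)=0\iff u^0,u^1,u^2\text{ are balanced}.\tag{8}$$

**Step 5: Graphs.** The host has three parts, indexed by $z\in\mathbb Z_3$, each a copy of $\Gamma\times\mathbb Z_q\times\mathbb Z_q$. For a typical word $u$, join $(a,\alpha,\beta)$ in part $z$ to $(a',\alpha',\beta')$ in part $z+1$ by an edge *labeled* $u$ when
$$a'-a=\gamma(u),\qquad\alpha+\beta'\in\{1,\dots,m(u)\}\pmod q.$$
Labels are unique because $\gamma$ is injective. Between any two parts, exactly $Kw(u)$ edges have label $u$, where
$$K=|\Gamma|q^3Q\le2^{169D}.$$
Let $G_\theta$ consist of the edges with labels in $X_\theta$.

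By (8), the labels of every host triangle are balanced. They define its vector $\psi$, and (7) proves property 3. By (5), neighboring strings satisfy $|G_\theta\setminus G_{\theta'}|\le3K2^{-L}$.

Next, draw three words whose columns are independent with laws $P_{\theta_j}$. By (5), all three lie in $X_\theta$ with probability at least $1/2$. On this event, choose a triangle with nodes $(a_z,\alpha_z,\beta_z)$ as follows. Take $a_0$ uniformly and set $a_{z+1}=a_z+\gamma(u^z)$, which is consistent by (8). Independently for each $z$, take $(\alpha_z,\beta_{z+1})$ uniformly subject to the constraint for $u^z$.

Each entry of such a pair is uniform in $\mathbb Z_q$. The entries $\beta_z$ and $\alpha_{z+1}$ come from the other two pairs, one from each. So the chosen edge between parts $z$ and $z+1$ is uniform among those labeled $u^z$.

This experiment produces a triangle of $G_\theta$ with probability at least $1/2$. It uses any given edge with probability at most $w(u)/(Kw(u))=1/K$. Hence at least $K/2$ edges are needed to meet all triangles.

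**Step 6: Parameters.** If some $L\ge2$ satisfies $2^{169D}\le R$, take the largest one. Then $K\le R$ and $\ln(2R)=O(B2^L)$. Take $\lceil2R/K\rceil$ disjoint copies of the construction, all with the same $\theta$. Properties 1 and 3 hold, and the difference in property 2 is at most
$$3(2R+K)2^{-L}\le9R2^{-L}=O_\eta(R/\ln(2R)).$$
If no such $L$ exists, then $R$ is bounded in terms of $\eta$. Use $L=2$ with the same copying, and enlarge $C'_\eta$. ∎

### A.5 Proof of Theorem 5

Put $r=\lceil12/\delta\rceil$ and $\eta=\delta/(12r)$, so that $D\ge r$ in Lemma 8.

**The attack.** Consider graphs $G_\theta$ indexed by $\theta\in\{\pm1\}^I$, where $|I|\ge r$, each containing a member of a family $\mathcal F$. Assume the following.

- Neighboring strings satisfy $|G_\theta\setminus G_{\theta'}|\le\Delta$.
- Each member $A\subseteq\bigcup_\theta G_\theta$ determines a partial sign vector $\psi(A)$, defined on at least half of $I$.
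- If $A\subseteq G_\theta$, then $\psi(A)$ contradicts $\theta$ in at most $4\eta|I|$ coordinates.

Choose $\theta$ uniformly, and independently choose a uniform $r$-subset $J\subseteq I$. Define
$$G=G_\theta,\qquad\hat G=\bigcup\{G_{\theta'}:\theta'=\theta\text{ outside }J\}.$$
Then $G\subseteq\hat G$ and $d(G,\hat G)\le r2^r\Delta$. Say that $A$ *passes* if $\psi(A)$ is defined on at least $r/4$ coordinates of $J$ and contradicts $\theta$ on none of $J$.

The clean output $g(G,\xi)$ depends only on $(\theta,\xi)$, which is independent of $J$. It contradicts $\theta$ somewhere on $J$ with probability at most $4\eta r$. Given $(\theta,\xi)$, its number of defined coordinates in $J$ is hypergeometric, with mean at least $r/2$ and variance at most $r/4$. By Chebyshev's inequality, the clean output fails with probability at most $4\eta r+4/r$.

The attacked output $g(\hat G,\xi)$ is determined by $\xi$, $J$ and the signs outside $J$. Given these, the signs on $J$ are uniform. So it passes with probability at most $2^{-r/4}\le4/r$.

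If the outputs are equal, then the clean one fails or the attacked one passes. Hence they are equal with probability at most $4\eta r+8/r\le\delta$. By averaging, some fixed $(\theta,J)$ satisfies this bound over $\xi$ alone.

**Part (a).** In Lemma 8, replace each node by $v$ nonadjacent twins and each edge by a complete bipartite graph. Each triangle becomes $K_{v,v,v}$, which contains $H$. Fewer than $R$ deletions touch fewer than $R$ original edges, so one such $K_{v,v,v}$ survives. The margin is therefore at least $R$.

In each copy of $H$ in the enlarged host, fix one triangle. It projects to an original triangle, whose vector $\psi$ we assign to the copy. The attack applies with $\Delta=v^2C'_\eta R/\ln(2R)$.

**Part (b).** Put $s=\lfloor\lambda/3\rfloor$ and $R_0=\lceil R/s\rceil$. Take $2s$ disjoint *blocks* from Lemma 8 with parameter $R_0$. Each block has its own hidden string, so $|I|=2sD$.

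A *core* is a union of $s$ host triangles from distinct blocks. Give each core $k-3s$ private edges on new nodes, and include all private edges in every $G_\theta$. Let $\mathcal F$ consist of the cores together with their private edges. Distinct members share fewer than $3s\le\lambda$ edges. So two outputs that share $\lambda$ edges are equal.

Consider fewer than $R\le sR_0$ deletions, and replace each deleted private edge by an edge of its core. Fewer than $s$ blocks then lose all their triangles, so some core survives. Its private edges were not deleted, by the replacement rule. Hence the margin is at least $R$.

The triangles of a core define $\psi$ on half of $I$, with the required accuracy. The attack applies with $\Delta=C'_\eta R_0/\ln(2R_0)$. Since $3R/\lambda\le R_0\le10R/\lambda$, this is $O_\delta\big(R/(\lambda\ln(6+6R/\lambda))\big)$. ∎

### A.6 Proof of Theorem 7

Fix a label and keep only the inclusion-minimal members of its family. This does not change $\tau$. Order them lexicographically. For $A\in\mathcal F[G]$, define
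$$\mathrm{depth}_G(A)=\min\Big\{\sum_ez_e:\ z\ge0,\ \sum_{e\in A'\setminus A}z_e\ge1\text{ for all }A'\in\mathcal F[G]\text{ preceding }A\Big\}.$$
Minimality makes this program feasible. We need three facts.

1. If $A\subseteq G'\subseteq G$, then $0\le\mathrm{depth}_G(A)-\mathrm{depth}_{G'}(A)\le|G\setminus G'|$. For the upper bound, give weight one to each edge of $G\setminus G'$.
2. At most $(e(t+1))^k$ members have depth at most $t$. Indeed, for an optimal $z$, the set $F=\{e\in G\setminus A:z_e\ge1/k\}$ has size at most $kt$ and satisfies $A=\mathrm{first}(G\setminus F)$. Now apply (3).
3. If $\tau(G)\ge R$, there are $\lceil R/k\rceil$ disjoint members of depth at most $R$. To find them, repeatedly take the first member and delete its edges.

**The distribution.** Put $\ell=k\ln(17R)$ and $c_G(A)=(k/R)\,\mathrm{depth}_G(A)$. Grouping depths into intervals of length $R$ gives
$$\sum_Ae^{-c_G(A)}\le(e(R+1))^k\sum_{j\ge1}(je^{1-j})^k\le3(e(R+1))^k\le e^\ell.$$
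By Gibbs' inequality, every distribution $\nu$ on $\mathcal F[G]$ satisfies
$$\mathrm{Ent}(\nu)-\mathbb E_\nu c_G\le\ell,\tag{9}$$
where Ent is Shannon entropy in nats. Let $\mathrm{load}(\nu)=\max_e\Pr_{A\sim\nu}[e\in A]$. Define $\nu_G$ as the maximizer of
$$\Phi_G(\nu)=\mathrm{Ent}(\nu)-\mathbb E_\nu c_G-\frac{R\ell}{k}\,\mathrm{load}(\nu).$$
Entropy is 1-strongly concave in $\ell_1$ by Pinsker's inequality, and the other terms are concave. Hence
$$\Phi_G(\nu_G)-\Phi_G(\nu)\ge2\,\mathrm{TV}(\nu_G,\nu)^2.\tag{10}$$

To compute $\nu_G$, enumerate $\mathcal F[G]$, solve one linear program per member, and perform one concave maximization. By (10), objective error $2\zeta^2$ suffices. This gives the stated running time.

**Deletions.** Suppose that $\tau(G)\ge R$. The uniform distribution on the members in fact 3 shows that $\Phi_G(\nu_G)\ge-k-\ell\ge-2\ell$. With (9), this gives $\mathrm{load}(\nu_G)\le3k/R$.

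Obtain $G'$ by deleting $M$ edges, where $1\le M\le R/(6k)$. The destroyed explanations have $\nu_G$-mass $p\le p_0:=3kM/R\le1/2$. Let $\nu'$ be $\nu_G$ conditioned on survival, so that $\mathrm{load}(\nu_G)\ge(1-p)\,\mathrm{load}(\nu')$. The entropy chain rule, with (9) applied to the destroyed part, gives
$$\Phi_G(\nu_G)\le(1-p)\Phi_G(\nu')+p\ell+h_2(p).$$
Here the binary entropy satisfies $h_2(p)\le p_0\ln(e/p_0)\le p_0\ell$. Rearranging,
$$\Phi_G(\nu_G)-\Phi_G(\nu')\le\frac{p(\ell-\Phi_G(\nu_G))+h_2(p)}{1-p}\le8p_0\ell.$$
By fact 1 and the optimality of $\nu_{G'}$,
$$\Phi_G(\nu_{G'})\ge\Phi_{G'}(\nu_{G'})-\frac{kM}R\ge\Phi_{G'}(\nu')-\frac{kM}R\ge\Phi_G(\nu')-\frac{kM}R.$$
Together with (10), these inequalities yield
$$2\,\mathrm{TV}(\nu_G,\nu_{G'})^2\le25kM\ell/R.\tag{11}$$

**General perturbations.** Let $R(G)\ge2R$ and $d=d(G,\hat G)<R(G)$. We may assume $d\le R/(25k^2)$, since otherwise the bound is trivial. Both graphs have the same label and $\tau\ge R$. Using that label's family, apply (11) from each graph to $G\cap\hat G$. The two deletion counts sum to $d$, so
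$$\mathrm{TV}(\nu_G,\nu_{\hat G})\le\sqrt{\frac{25k\ell}{2R}}\cdot\sqrt{2d}=5k\sqrt{\frac{d\ln(17R)}R}.\qquad∎$$
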